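\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Optimal Utility with Quantum Local \\ Differential Privacy: A Proof without Twirling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel that hides its input must also disturb it. Nuradha, Bhalerao, and Leditzky determined the smallest worst-case disturbance, in fidelity and in trace distance, that is compatible with $(\varepsilon,\delta)$-quantum local differential privacy. Their proof reduces an arbitrary private channel to a depolarizing channel by averaging over the unitary group. In this work, we give an elementary proof of their theorem for all dimensions and all privacy parameters. The converse applies the definition of privacy to the vectors of one orthonormal basis and adds up the diagonal of one output state, as in the classical analysis of randomized response. Achievability follows from two operator inequalities. The argument needs no Haar measure, representation theory, or convexity properties of divergences. Its equality case also shows that the optimal channel is unique.
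\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy limits what the output of a computation can reveal about an individual~\cite{DMNS06}. In its local version, each user randomizes their own data before sharing it, and the basic mechanism is randomized response~\cite{Warner65}. The cost of this randomization is known exactly. On an alphabet of $d$ symbols, every $(\varepsilon,\delta)$-private mechanism misreports some symbol with probability at least $(d-1)(1-\delta)/(e^\varepsilon+d-1)$, and randomized response attains this value. This was shown by Holohan, Leith, and Mason~\cite[Example~6 and Section~6]{HLM15}; see also~\cite{HLM16}.

When the data are quantum states, the corresponding notion is quantum local differential privacy (QLDP), which requires the outputs of a channel on any two inputs to have similar statistics under every measurement~\cite{HRF23,NGW24}. Sufficient depolarizing noise guarantees QLDP~\cite{HRF23,NGW24}, so it is natural to ask whether another channel can give the same guarantee while staying closer to its input.

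Guan~\cite{Guan25} showed that no unital channel does so when $\delta=0$, and observed that depolarizing noise acts as randomized response on an orthonormal basis. Nuradha, Bhalerao, and Leditzky~\cite[Theorem~7]{NBL26} then settled the question for all channels and all $\delta$. They prove that twirling a channel preserves privacy and cannot worsen utility, identify the twirl over the unitary group as a depolarizing channel, and optimize over the depolarizing family. Twirling is also the method used in the later work~\cite[Theorem~6]{LGY26} on an entanglement-assisted variant of the problem.

In this work, we show that the theorem of~\cite{NBL26} needs no symmetrization. The optimal quantum error equals the classical error quoted above, and the classical argument, run in any one basis, already gives the converse for every quantum channel.

\subsection{Main Contributions}

\noindent\textbf{Elementary Proof of Optimal Utility:} We prove \cite[Theorem~7]{NBL26} in full, directly from the definitions (Theorem~\ref{thm:main}). The converse (Lemma~\ref{lem:basis}) says that a private channel with better utility would produce an output of trace greater than one. This counting step is not new: it is the packing argument of classical differential privacy~\cite{HT10}, in the finite-alphabet form of~\cite{HLM15}. Our contribution is the observation that it is tight for quantum channels and replaces the whole twirling reduction. For achievability, we verify the known privacy guarantee of the depolarizing channel in one line (Proposition~\ref{prop:privacy}) by comparing outputs with multiples of the identity. Such a comparison is used for $\delta=0$ in~\cite[Lemma~II.2]{BNL26}.

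\medskip
\noindent\textbf{Consequences of the Proof:} The converse uses only $d-1$ of the privacy constraints, so the optimal utility is unchanged when all the others are dropped (Remark~\ref{rem:weak}). Its equality case shows that the depolarizing channel is the only optimizer of either utility (Proposition~\ref{prop:unique}). Neither fact is needed for Theorem~\ref{thm:main}.

\section{Notation and Preliminaries}

\subsection{Notations}

Let $\cH$ be a Hilbert space of finite dimension $d$, with linear operators $\cL(\cH)$ and states $\cD(\cH)$. We write $X\le Y$ if $Y-X$ is positive semi-definite. Every state satisfies $0\le\rho\le I$. For a unit vector $|\psi\rangle$, we write $\psi=|\psi\rangle\!\langle\psi|$. Channels are completely positive, trace-preserving linear maps, and $(\cdot)_+$ denotes the positive part of a number or a Hermitian operator.

The fidelity and the trace distance of two states are
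\begin{equation}
F(\omega,\rho)\coloneqq\left\|\sqrt{\omega}\sqrt{\rho}\right\|_1^2,
\qquad
T(\omega,\rho)\coloneqq\tfrac12\|\rho-\omega\|_1=\Tr[(\rho-\omega)_+],
\end{equation}
where the last equality holds because $\rho-\omega$ is traceless. For a pure state $\psi$, we have
\begin{equation}\label{eq:pure}
F(\omega,\psi)=\Tr[\psi\omega],
\qquad
T(\omega,\psi)\ge 1-\Tr[\psi\omega].
\end{equation}
Indeed, the trace norm of $\sqrt{\omega}|\psi\rangle\!\langle\psi|$ is the length of $\sqrt{\omega}|\psi\rangle$, and $\Tr[(\psi-\omega)_+]\ge\langle\psi|(\psi-\omega)|\psi\rangle$.

\subsection{Quantum Local Differential Privacy}

Throughout, $\varepsilon\ge0$ and $\delta\in[0,1]$ are fixed.

\begin{definition}[QLDP~\cite{HRF23,NGW24}]\label{def:QLDP}
A channel $\cN$ is $(\varepsilon,\delta)$-QLDP if, for all input states $\rho,\sigma$ and all output operators $0\le M\le I$,
\begin{equation}\label{eq:QLDP}
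\Tr[M\cN(\rho)]\le e^\varepsilon\Tr[M\cN(\sigma)]+\delta.
\end{equation}
The set of such channels from $\cL(\cH)$ to itself is denoted by $\cB_d^{\varepsilon,\delta}$.
\end{definition}

In~\cite{NBL26}, this set is written using the condition $\Tr[(\cN(\rho)-e^\varepsilon\cN(\sigma))_+]\le\delta$ on the hockey-stick divergence. The two descriptions agree because $\Tr[X_+]=\max_{0\le M\le I}\Tr[MX]$ for Hermitian $X$.

\section{Privacy-Utility Tradeoff}

In this section, we first check that a suitable depolarizing channel is private. We then bound its utility and show that no private channel does better. All three steps are expressed through the nonnegative numbers
\begin{equation}
a\coloneqq\frac{e^\varepsilon+\delta(d-1)}{e^\varepsilon+d-1},
\qquad
b\coloneqq\frac{1-\delta}{e^\varepsilon+d-1}.
\end{equation}
In optimal randomized response, $a$ is the probability of reporting the true symbol and $b$ is the probability of each false one. They satisfy
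\begin{equation}\label{eq:ab}
a+(d-1)b=1,
\qquad
a=e^\varepsilon b+\delta.
\end{equation}

\subsection{Privacy of the Depolarizing Mechanism}

Let $\cA(X)\coloneqq(1-p^*)X+p^*\Tr[X]\,I/d$ be the depolarizing channel with parameter $p^*\coloneqq db\in[0,1]$. By~\eqref{eq:ab}, it acts on states as
\begin{equation}\label{eq:A}
\cA(\rho)=(1-p^*)\rho+bI=a\rho+b(I-\rho).
\end{equation}

\begin{proposition}[Privacy of $\cA$]\label{prop:privacy}
The channel $\cA$ is $(\varepsilon,\delta)$-QLDP.
\end{proposition}

\begin{proof}
Let $\rho,\sigma$ be states. Using $a=e^\varepsilon b+\delta$, then $I-\rho\le e^\varepsilon(I-\rho)$, and then $bI\le\cA(\sigma)$, we get
\begin{equation}\label{eq:operator}
\cA(\rho)=\delta\rho+e^\varepsilon b\rho+b(I-\rho)
\le\delta\rho+e^\varepsilon bI
\le\delta\rho+e^\varepsilon\cA(\sigma).
\end{equation}
Taking the trace against $0\le M\le I$ gives~\eqref{eq:QLDP}, since $\Tr[M\rho]\le1$.
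\end{proof}

\subsection{Optimal Utility of Private Mechanisms}

We use the worst-case utilities of~\cite{Guan25,NBL26}.

\begin{definition}[Utilities]
For a channel $\cN$ from $\cL(\cH)$ to itself, set
\begin{equation}
F(\cN)\coloneqq\min_{\rho\in\cD(\cH)}F(\cN(\rho),\rho),
\qquad
T(\cN)\coloneqq\max_{\rho\in\cD(\cH)}T(\cN(\rho),\rho),
\end{equation}
and $\widehat T(\cN)\coloneqq1-T(\cN)$.
\end{definition}

By~\eqref{eq:pure}, a single poorly preserved pure state limits both utilities. Every basis contains such a state.

\begin{lemma}\label{lem:basis}
Let $\cN\in\cB_d^{\varepsilon,\delta}$, and let $|\psi_1\rangle,\dots,|\psi_d\rangle$ be an orthonormal basis of $\cH$. Then $\Tr[\psi_j\cN(\psi_j)]\le a$ for some $j$.
\end{lemma}

\begin{proof}
Suppose that $\Tr[\psi_j\cN(\psi_j)]>a$ for all $j$. For $j\ge2$, condition~\eqref{eq:QLDP} with $M=\rho=\psi_j$ and $\sigma=\psi_1$ gives $\Tr[\psi_j\cN(\psi_1)]>e^{-\varepsilon}(a-\delta)=b$. Hence
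\begin{equation}\label{eq:count}
1=\Tr[\cN(\psi_1)]=\sum_{j=1}^d\Tr[\psi_j\cN(\psi_1)]>a+(d-1)b=1,
\end{equation}
a contradiction.
\end{proof}

\begin{theorem}[Optimal Utility, {\cite[Theorem~7]{NBL26}}]\label{thm:main}
For all $\varepsilon\ge0$ and $\delta\in[0,1]$,
\begin{align}
\max_{\cN\in\cB_d^{\varepsilon,\delta}}F(\cN)&=a=\frac{e^\varepsilon+\delta(d-1)}{e^\varepsilon+d-1},\\
\min_{\cN\in\cB_d^{\varepsilon,\delta}}T(\cN)&=1-a=\frac{(d-1)(1-\delta)}{e^\varepsilon+d-1}.
\end{align}
Both optima are attained by $\cA$, and $F$ and $\widehat T$ have the same maximum over $\cB_d^{\varepsilon,\delta}$.
\end{theorem}

\begin{proof}
For any $\cN\in\cB_d^{\varepsilon,\delta}$, Lemma~\ref{lem:basis} and~\eqref{eq:pure} give $F(\cN)\le a$ and $T(\cN)\ge1-a$.

By Proposition~\ref{prop:privacy}, $\cA\in\cB_d^{\varepsilon,\delta}$. Let $\rho$ be any state, with eigenvalues $r_i$. By~\eqref{eq:A}, $\cA(\rho)$ is diagonal in the same basis, with eigenvalues $s_i=ar_i+b(1-r_i)\ge ar_i$. Therefore
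\begin{equation}\label{eq:utility}
F(\cA(\rho),\rho)=\Big(\sum_i\sqrt{r_is_i}\Big)^2\ge a,
\qquad
T(\cA(\rho),\rho)=\sum_i(r_i-s_i)_+\le1-a.
\end{equation}
Thus $\cA$ attains both bounds, and the maximum of $\widehat T=1-T$ is also $a$.
\end{proof}

The version with post-processing in~\cite[Eq.~(16)]{NBL26} follows as it does there. Let $\cN$ be $(\varepsilon,\delta)$-QLDP with an output of any dimension, and let $\cR$ be a channel back to $\cL(\cH)$. The adjoint of $\cR$ preserves the condition $0\le M\le I$, so $\cR\circ\cN\in\cB_d^{\varepsilon,\delta}$. Hence $F(\cR\circ\cN)\le a$, with equality when $\cN=\cA$ and $\cR$ is the identity.

\begin{remark}[Weaker Privacy Requirements]\label{rem:weak}
The proof of Lemma~\ref{lem:basis} uses~\eqref{eq:QLDP} only for $(\rho,\sigma,M)=(\psi_j,\psi_1,\psi_j)$ with $2\le j\le d$. Theorem~\ref{thm:main} therefore remains true if~\eqref{eq:QLDP} is imposed on any subfamily of triples containing these. For example, the worst-case utility does not improve if the adversary can only measure in the computational basis.
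\end{remark}

\begin{proposition}[Uniqueness of the Optimal Mechanism]\label{prop:unique}
If $\cN\in\cB_d^{\varepsilon,\delta}$ satisfies $F(\cN)=a$ or $T(\cN)=1-a$, then $\cN=\cA$.
\end{proposition}

The idea is that privacy forces $\cN(\psi)\ge bI$ for each pure state $\psi$, and optimality forces all the remaining weight onto $\psi$. The details are in the Appendix.

\medskip
\noindent\textbf{Comparison with the Twirling Proof:} Table~\ref{tab:compare} lists what each proof of Theorem~\ref{thm:main} requires. Since Lemma~\ref{lem:basis} applies to the given channel itself, we never have to show that privacy or utility survives a transformation, or to classify symmetric channels. We also need only one depolarizing channel, rather than the exact privacy threshold of the whole family.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
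\begin{tabular}{|p{0.15\linewidth}|p{0.50\linewidth}|p{0.24\linewidth}|}
\hline
Step & Proof in~\cite{NBL26} & Present proof\\
\hline
Converse & Haar twirl; unitary invariance and joint convexity of the hockey-stick divergence; concavity of fidelity and convexity of trace distance; classification of unitarily covariant channels & The trace of one output state,~\eqref{eq:count}\\
\hline
Privacy of $\cA$ & Reduction of QLDP to orthogonal pure inputs, followed by a spectral computation & The operator inequality~\eqref{eq:operator}\\
\hline
Utility of $\cA$ & Reduction to pure inputs by concavity and convexity, followed by a computation & $\cA(\rho)\ge a\rho$, used in~\eqref{eq:utility}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

We gave an elementary proof of the optimal fidelity and trace-distance utilities under $(\varepsilon,\delta)$-QLDP. The proof explains why the optimal values are the classical ones. One basis already forces the error of randomized response, and the depolarizing channel is private and incurs no larger error on any state.

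Remark~\ref{rem:weak} covers those instances of the flexible privacy framework of~\cite{NGW24} that retain $d-1$ particular constraints. It would be interesting to know whether similarly small sets of constraints determine the optimal utility in other instances, or in the entanglement-assisted setting of~\cite{LGY26}.

\begin{thebibliography}{11}

\bibitem{BNL26}
S.~Bhalerao, T.~Nuradha, and F.~Leditzky, ``High quantum local differential privacy breaks entanglement,'' arXiv:2609.13418, 2026.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Theory of Cryptography Conference}, 2006, pp.~265--284.

\bibitem{Guan25}
J.~Guan, ``Optimal mechanisms for quantum local differential privacy,'' in \emph{ACM SIGSAC Conference on Computer and Communications Security}, 2025, pp.~3737--3749. arXiv:2407.13516.

\bibitem{HT10}
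M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{ACM Symposium on Theory of Computing}, 2010. arXiv:0907.3754.

\bibitem{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Quantum differential privacy: An information theory perspective,'' \emph{IEEE Transactions on Information Theory}, vol.~69, no.~9, pp.~5771--5787, 2023.

\bibitem{HLM15}
N.~Holohan, D.~J.~Leith, and O.~Mason, ``Differential privacy in metric spaces: Numerical, categorical and functional data under the one roof,'' arXiv:1402.6124, 2014.

\bibitem{HLM16}
N.~Holohan, D.~J.~Leith, and O.~Mason, ``Differentially private response mechanisms on categorical data,'' arXiv:1505.07254, 2015.

\bibitem{LGY26}
C.~Li, J.~Guan, and M.~Ying, ``Entanglement-assisted quantum differential privacy,'' arXiv:2611.25775, 2026.

\bibitem{NBL26}
T.~Nuradha, S.~Bhalerao, and F.~Leditzky, ``Privacy-utility tradeoffs with quantum local differential privacy,'' arXiv:2602.10510, 2026.

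\bibitem{NGW24}
T.~Nuradha, Z.~Goldfeld, and M.~M.~Wilde, ``Quantum pufferfish privacy: A flexible privacy framework for quantum systems,'' \emph{IEEE Transactions on Information Theory}, vol.~70, no.~8, pp.~5731--5762, 2024.

\bibitem{Warner65}
S.~L.~Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{Journal of the American Statistical Association}, vol.~60, no.~309, pp.~63--69, 1965.

\end{thebibliography}

\appendix[Proof of Proposition~\ref{prop:unique}]

By~\eqref{eq:pure}, either hypothesis gives $\Tr[\varphi\cN(\varphi)]\ge a$ for every pure state $\varphi$. Fix a pure state $\psi$. Condition~\eqref{eq:QLDP} with $M=\rho=\varphi$ and $\sigma=\psi$ yields
\begin{equation}
\Tr[\varphi\cN(\psi)]\ge e^{-\varepsilon}(a-\delta)=b.
\end{equation}
Since $\varphi$ is arbitrary, $X\coloneqq\cN(\psi)-bI$ is positive semi-definite. Moreover,
\begin{equation}
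\Tr[X]=1-db=a-b\le\Tr[\psi X].
\end{equation}
The squared Hilbert--Schmidt norm of $\sqrt{X}(I-\psi)$ is therefore $\Tr[(I-\psi)X]\le0$, so $X(I-\psi)=0$. As $X$ is Hermitian, it is a multiple of $\psi$, and its trace shows that $X=(a-b)\psi$. Hence $\cN(\psi)=a\psi+b(I-\psi)=\cA(\psi)$. Pure states span $\cL(\cH)$, so $\cN=\cA$. \qed

\end{document}
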